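# Discarding instruments and the efficiency of doubly robust estimators of causal effects

Claude

*Autonomous unpublished manuscript*

## Summary

Covariate selection methods for doubly robust estimation, such as the group lasso procedure GLiDeR, gain precision by discarding instruments, that is, covariates related to treatment but not to outcome. We ask whether an estimator can have this gain and remain doubly robust, even if the instruments are identified without error. We consider bounded covariates, $d$ continuous confounders, and a smooth distribution at which a homoscedastic linear outcome model and a logistic treatment model both hold. We compute the exact asymptotic minimax risk over nearby distributions at which the outcome model may fail.

If nothing is known about the distribution of the instruments given the confounders, this risk equals the variance of the usual estimator that keeps every instrument, although the information bound is smaller. If some conditional moments of the instruments are known, the risk has an explicit formula and is attained by a reweighted doubly robust estimator. These conclusions persist when the outcome regression and the instruments' conditional density have Hölder exponents summing to less than $d/2$. Above $d/2$, the risk drops to the information bound. We also show that GLiDeR, tuned to remove instruments, can be inconsistent under a correct treatment model, and we give a repair for instruments that are independent of the confounders.

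**Keywords:** Average treatment effect; Collapsibility; Double robustness; Local asymptotic minimaxity; Variable selection

## 1. Introduction

Doubly robust estimators of the average causal effect (ACE) combine a model for the outcome with a model for treatment assignment, and are consistent if either is correct. Their precision depends on the covariates they use. Covariates that predict treatment but not outcome, called instruments in this literature, add variance without removing bias (Brookhart et al., 2006). Hahn (2004) showed that knowing a covariate to be an instrument lowers the semiparametric information bound, and Rotnitzky and Smucler (2020) extended the comparison to general adjustment sets.

Several selection methods pursue this gain. Shortreed and Ertefaie (2017) penalize each treatment coefficient according to the corresponding outcome coefficient. Koch, Vock, and Wolfson (2018) propose GLiDeR, which keeps each covariate in both models or in neither. They calculate the variance saved by omitting an instrument, and argue that double robustness is retained when every confounder has a nonzero coefficient in the linear outcome model. Most concern about such methods centers on errors of selection. Weak confounders may be missed (Leeb and Pötscher, 2008; Moosavi, Häggström, and de Luna, 2023), a wrong outcome model may misdirect the search (Tang et al., 2023), and the two models may end up with different covariates (Kwon and Steiner, 2026).

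Another difficulty remains when selection is perfect. A logistic model is generally no longer logistic once a covariate is removed (Gail, Wieand, and Piantadosi, 1984; Wang and Louis, 2003). Deleting an instrument can therefore destroy the one correct model on which a doubly robust estimator relies. This raises a question that, to our knowledge, has not been asked: *if we are told which covariates are instruments, how much of the promised gain can any estimator obtain while keeping the protection of the treatment model?*

In this paper, we answer the question for linear and logistic working models with bounded covariates. By protection we mean accuracy that is uniform over small misspecifications of the outcome model, which the usual doubly robust estimator provides. Without enough smoothness, the exclusion restriction alone gives no gain. Any gain must come from knowledge of how the instruments are distributed given the confounders, and we compute how much a given set of conditional moments provides. We also find the smoothness threshold above which such knowledge is unnecessary.

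The closest earlier results concern estimation with little smoothness. Ritov and Bickel (1990) and Robins and Ritov (1997) showed that information bounds need not be attainable. In the latter work the excess variance comes from error in the outcome regression, and it vanishes as that error becomes small. The excess found here persists in arbitrarily small neighborhoods of a correct parametric model. Robins et al. (2009) showed that, with an unknown propensity score, the root-$n$ rate is lost when the total smoothness is below $d/2$. In our problem the rate is root-$n$ on both sides of that threshold, and the minimax *constant* jumps. Our lower bound adapts their random-sign construction. It also uses the observation of Shah and Peters (2020) that a continuous conditioning variable can conceal dependence.

Section 2 gives the setting and a counterexample for GLiDeR. Section 3 constructs the estimators, Section 4 states the main theorems, and Section 5 evaluates the bounds numerically. Section 6 discusses limitations. Proofs are in the appendices.

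## 2. Preliminaries

### 2.1 Doubly robust estimation with an instrument

We observe $n$ independent copies of $(X,Z,A,Y)$, with binary treatment $A$ and outcome $Y$. The vector $X\in[0,1]^d$ contains confounders and outcome predictors, and $Z$ is a bounded vector. Treatment is ignorable given $(X,Z)$, with probabilities bounded away from zero and one. We call $Z$ an instrument if

$$Y\perp Z\mid (X,A).\tag{1}$$

With $m_a(x)=E(Y\mid X=x,A=a)$, the ACE is then $\Delta=E\{m_1(X)-m_0(X)\}$. Write

$$\pi_a=P(A=a\mid X,Z),\qquad \bar\pi_a=P(A=a\mid X).$$

We call $\bar\pi_1$ the collapsed propensity score.

The working models are $\mu(a,x;\alpha)=\alpha^T(1,a,x)$ and $\pi_1(x,z;\gamma)=\operatorname{expit}\{\gamma^T(1,x,z)\}$. Let $\hat\alpha$ and $\hat\gamma$ be the least squares and maximum likelihood estimates. For weight functions $w_0,w_1$, define

$$\hat\Delta(w)=\frac1n\sum_{i=1}^n\Big[\mu(1,X_i;\hat\alpha)-\mu(0,X_i;\hat\alpha)+(2A_i-1)\,w_{A_i}(X_i,Z_i)\{Y_i-\mu(A_i,X_i;\hat\alpha)\}\Big].\tag{2}$$

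The usual doubly robust estimator takes $w_a=1/\pi_a(\cdot;\hat\gamma)$. Suppose that both models hold and the errors have constant variance $\sigma^2$. The asymptotic variances with weights $1/\pi_a$ and $1/\bar\pi_a$ are, respectively,

$$V_{\rm full}=\sigma^2E(1/\pi_1+1/\pi_0),\qquad V_{\rm red}=\sigma^2E(1/\bar\pi_1+1/\bar\pi_0).$$

By Jensen's inequality, $V_{\rm red}<V_{\rm full}$ unless $\pi_1=\bar\pi_1$ almost surely. The smaller value is the information bound under (1).

### 2.2 Deleting the instrument

GLiDeR enters all covariates, including $Z$, in both models. It minimizes the sum of the two average losses plus $\lambda\sum_kW_k(\alpha_k^2+\gamma_k^2)^{1/2}$. Here $W_k=\sqrt2/|v_k|$, and $v_k$ is the least squares coefficient of covariate $k$. The fitted models are inserted in the usual doubly robust formula.

**Proposition 1.** *Let $X$ be uniform on $[-1,1]$, let $Z$ be an independent random sign, and let $\pi_1=\operatorname{expit}(X+Z)$. There is a smooth function $r$ with the following property. If $Y=\Delta A+X+r(X)+\varepsilon$ with independent standard normal $\varepsilon$, the population least squares coefficients of $X$ and $Z$ are $1$ and $0$. If also $\lambda\to0$ and $\sqrt n\lambda\to\infty$, GLiDeR keeps $X$ and discards $Z$ with probability tending to one, but is inconsistent for $\Delta$.*

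Here the treatment model is correct, the confounder has a nonzero outcome coefficient, and the selection is right. The failure is due entirely to non-collapsibility. We next consider what can be done in place of deletion.

## 3. Weights that use the distribution of the instrument

### 3.1 Notation

We express knowledge about the instrument by a known, bounded, vector-valued function $\psi$ satisfying

$$E\{\psi(X,Z)\mid X\}=0.\tag{3}$$

For example, $\psi=Z-E(Z\mid X)$ if the conditional mean is known. If nothing is known, $\psi$ is absent and all terms involving it are zero.

For bounded functions $c_0,c_1$, let $\hat\Delta_\psi$ be (2) with

$$w_a(x,z)=\frac{1+c_a(x)^T\psi(x,z)}{\pi_a(x,z;\hat\gamma)}.\tag{4}$$

This is a control variate construction. At the true $\gamma$, condition (3) gives $E(\pi_aw_a\mid X)=1$. Under (1), that is enough to correct any error in the outcome model.

### 3.2 Choosing $c_a$

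Let $g_a=E(\psi/\pi_a\mid X)$ and $\Gamma_a=E(\psi\psi^T/\pi_a\mid X)$. The choice $c_a=-\Gamma_a^{-1}g_a$ minimizes $E(\pi_aw_a^2\mid X)$. Write $h_a=(1+c_a^T\psi)/\pi_a$ for the resulting weight. Direct substitution gives

$$E(h_a\psi\mid X)=0,\qquad E(\pi_ah_a\mid X)=1,\qquad E(\pi_ah_a^2\mid X)=E(h_a\mid X).\tag{5}$$

The corresponding variance is

$$V_\psi=\sigma^2E(h_1+h_0)=V_{\rm full}-\sigma^2\sum_{a=0}^1E\big(g_a^T\Gamma_a^{-1}g_a\big).\tag{6}$$

By (5) and the Cauchy–Schwarz inequality, $E(h_a\mid X)\ge1/\bar\pi_a$, with equality only if $h_a=1/\bar\pi_a$. Hence $V_{\rm red}\le V_\psi\le V_{\rm full}$.

Moreover, $V_\psi=V_{\rm red}$ if and only if $\pi_1-\bar\pi_1=c(X)^T\psi$ for some function $c$, since this is exactly when the weights $1/\bar\pi_a$ have the form (4). In that case the known moments and the treatment model determine the collapsed propensity score.

### 3.3 Independent instruments

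In their variance calculation, Koch et al. (2018) take the instrument to be independent of the other covariates. Under that assumption it can be averaged out of the fitted model. Let $\hat\Delta_{\rm ind}$ be (2) with

$$w_a(x)=\Big\{\frac1n\sum_{j=1}^n\pi_a(x,Z_j;\hat\gamma)\Big\}^{-1}.\tag{7}$$

### 3.4 Implementation

**Step 1 - Fit the models.** Omit the instruments from the outcome model, but keep them in the treatment model.

**Step 2 - Form the weights.** Use (7) if the instruments are independent of $X$, and (4) otherwise. The functions $c_a$ can be computed from a guess at the distribution of the data. A wrong guess affects precision but not consistency.

**Step 3 - Estimate the ACE.** Evaluate (2).

## 4. Asymptotic results

### 4.1 Double robustness of the weighted estimators

Fix a reference distribution $P^\circ$ satisfying the following conditions.

- **(C1)** Both working models hold. The error $\varepsilon=Y-\mu(A,X;\alpha^\circ)$ is independent of $(X,Z,A)$ and has mean zero and variance $\sigma^2\in(0,\infty)$. The covariance matrix of $(X,Z)$ is nonsingular.
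- **(C2)** The density of $X$ is bounded above and away from zero on $[0,1]^d$. Given $X$, the instrument has a density $q^\circ(z\mid x)$ with respect to a finite measure.
- **(C3)** The functions $q^\circ$ and $\psi$, and their $x$-derivatives of each order, are bounded uniformly in $(x,z)$. Condition (3) holds, and the eigenvalues of $E^\circ(\psi\psi^T\mid X)$ are bounded away from zero.

The quantities $h_a$, $V_{\rm full}$, $V_\psi$, and $V_{\rm red}$ are evaluated at $P^\circ$.

For $0<\delta\le1/2$, let $\mathcal P(\delta)$ contain every distribution $P$ such that $|dP/dP^\circ-1|\le\delta$, the logistic treatment model holds, and (1) and (3) hold. Thus $Z$ is exactly an instrument throughout $\mathcal P(\delta)$, while the outcome model may be slightly wrong.

**Proposition 2.**

*(a) Consider any distribution in the setting of Section 2.1 that satisfies (1), with $EY^2<\infty$ and nonsingular covariance of $(X,Z)$. Both $\hat\Delta_\psi$ and $\hat\Delta_{\rm ind}$ are root-$n$ consistent if the outcome model holds. If the treatment model holds, $\hat\Delta_\psi$ is root-$n$ consistent under (3), and $\hat\Delta_{\rm ind}$ is root-$n$ consistent under $Z\perp X$.*

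*(b) Under (C1)–(C3), $\hat\Delta_\psi$ is uniformly root-$n$ consistent over $\mathcal P(\delta)$. With the optimal $c_a$, its asymptotic distribution at $P^\circ$ is $N(0,V_\psi)$. If $Z\perp X$ under $P^\circ$, the asymptotic distribution of $\hat\Delta_{\rm ind}$ there is $N(0,V_{\rm red})$.*

In particular, $\hat\Delta_{\rm ind}$ repairs the failure in Proposition 1.

### 4.2 The smallest variance compatible with double robustness

Let $\|\cdot\|_\beta$ be the usual Hölder norm on $[0,1]^d$, based on derivatives up to order $\lceil\beta\rceil-1$. For $\beta_m,\beta_q>0$, let $\mathcal P(\delta;\beta_m,\beta_q)$ be the subset of $\mathcal P(\delta)$ on which

$$\max_a\|m_a-m_a^\circ\|_{\beta_m}\le1,\qquad \sup_z\|q(z\mid\cdot)-q^\circ(z\mid\cdot)\|_{\beta_q}\le1,$$

where $q$ is the conditional density of $Z$. Define the local minimax risk

$$R=\lim_{M\to\infty}\ \lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathcal P(\delta;\beta_m,\beta_q)}E_P\min\big[n\{T_n-\Delta(P)\}^2,M\big].$$

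The infimum is over all estimators, including those that know $P^\circ$.

**Theorem 1.** *Assume (C1)–(C3). Then*

$$R=\begin{cases}V_\psi,&\beta_m+\beta_q<d/2,\\[2pt] V_{\rm red},&\beta_m+\beta_q>d/2.\end{cases}$$

*If no smoothness is imposed, so that the supremum is over $\mathcal P(\delta)$, then $R=V_\psi$. Whenever the first case or the unrestricted case applies, $\hat\Delta_\psi$ with the optimal $c_a$ attains $R$. The conclusions also hold with $\limsup$ in place of $\liminf$, and when $\gamma$ is known.*

When $\psi$ is absent, $V_\psi=V_{\rm full}$. Below the threshold, the usual estimator that keeps every instrument is therefore locally minimax, even though the instruments are known. With twelve continuous confounders, for example, this is so whenever both smoothness exponents are below three.

The lower bound has a simple explanation. A rapidly varying function of $X$ can affect both $Z$ and $Y$. Condition (1) then holds exactly, but the sample is too sparse to reveal the function, which behaves like an unmeasured common cause of instrument and outcome. Only weights that involve $Z$ remove the resulting bias. The moments in (3) help because they restrict how this function can act on $Z$.

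The second case of the theorem is what one expects from the efficient estimators of Liu et al. (2017). We include a short proof, using the double cross-fitting of Newey and Robins (2018), to establish that the threshold is sharp in our class.

### 4.3 Consequences for covariate selection

One might accept a somewhat larger worst-case risk in exchange for a smaller variance at $P^\circ$. For asymptotically normal estimators, the price is unbounded.

**Theorem 2.** *Assume (C1)–(C3) and $\max(\beta_m,\beta_q)<d/4$. Suppose that, under $P^\circ$, $\sqrt n\{T_n-\Delta(P^\circ)\}$ converges in distribution to $N(b,v)$ with $0<v<V_\psi$. Then, for every $M<\infty$ and $0<\delta\le1/2$,*

$$\sup_{P\in\mathcal P(\delta;\beta_m,\beta_q)}P\big\{\sqrt n\,|T_n-\Delta(P)|>M\big\}\longrightarrow1 .$$

*The same holds over the larger class $\mathcal P(\delta)$.*

With $\psi$ absent, Theorem 2 applies to any selection procedure that has a normal limit with variance below $V_{\rm full}$. Koch et al. (2018) caution that their estimator may behave like Hodges' estimator at local alternatives. The theorem shows that this behavior is not only a result of selection errors. It occurs over distributions at which the treatment model is correct and every discarded covariate is exactly an instrument.

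## 5. Numerical illustration

Let $Z$ be uniform on $\{-1,0,1\}$ and independent of $X$ under $P^\circ$, and let treatment depend only on $Z$. Table 1 evaluates (6) for three logistic models and three states of knowledge. The entries are calculated from the formula and are not simulation results.

**Table 1.** Local minimax risk divided by $\sigma^2$, below the smoothness threshold.

| $\pi_1$ at $Z=-1,0,1$ | Nothing known ($V_{\rm full}$) | $E(Z\mid X)$ known | Distribution of $Z$ given $X$ known ($V_{\rm red}$) |
|---|---|---|---|
| $1/10,\ 1/2,\ 9/10$ | 8.74 | 4.00 | 4.00 |
| $1/10,\ 1/4,\ 1/2$ | 6.81 | 4.95 | 4.92 |
| $1/82,\ 1/10,\ 1/2$ | 32.71 | 7.20 | 6.16 |

In the first row $\pi_1$ is linear in $Z$, so the conditional mean gives the entire gain. In the last row the minimax risk is more than five times the information bound if nothing is known, and one conditional moment closes most of the gap.

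## 6. Discussion

The precision gained by discarding an instrument depends on an assumption beyond the exclusion restriction. That assumption may be smoothness, independence from the confounders, or enough known moments to determine the collapsed propensity score. One may also posit a model for the collapsed score directly, but Proposition 1 shows that a logistic model for all covariates does not supply one. When independence is credible, the instrument should be averaged out of the fitted treatment model instead of being deleted before fitting.

Our lower bounds concern uniform performance. They do not exclude estimators that improve at each fixed distribution, at sample sizes depending on that distribution. We have taken the dimension to be fixed, the covariates to be bounded, and the set of instruments and the function $\psi$ to be given. Proposition 1 does not cover a cross-validated choice of $\lambda$. We have not determined the risk at the boundary $\beta_m+\beta_q=d/2$.

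## Appendix A. Proof of Proposition 1

Write $G=\bar\pi_1$. Then

$$2G(x)-1=\frac{\sinh x}{\cosh x+\cosh1},$$

so $1/2<G(x)<\operatorname{expit}(x)$ for $x>0$. By symmetry, the population logistic fit of $A$ on $(1,X)$ is $\tilde\pi(x)=\operatorname{expit}(\zeta x)$, where

$$E[X\{G(X)-\tilde\pi(X)\}]=0.\tag{A.1}$$

The preceding inequalities give $0<\zeta<1$.

The odd function $D=(G-\tilde\pi)/\{\tilde\pi(1-\tilde\pi)\}$ is not in the span of $1,x,G$ on $[-1,1]$. Otherwise, oddness and analyticity would give $D(x)=b_1x+b_2\{2G(x)-1\}$ for all real $x$. As $x\to\infty$, we have $1-G=O(e^{-x})=o(1-\tilde\pi)$, so $D\to1$. This forces $b_1=0$ and $b_2=1$. Then $G-\tilde\pi$ has the sign of $x$, contradicting (A.1).

Let $r\ne0$ be the residual of $D$ after projection on that span. The variable $r(X)+\varepsilon$ is orthogonal to $1,X,Z$, and also to $A$ because $E(Ar)=E(Gr)=0$. This gives the stated least squares coefficients.

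The sample standardizations in GLiDeR converge to positive constants. Hence $\lambda W_X\to0$ and $\lambda W_Z\to\infty$ in probability. Minimize the objective with both coefficients of $Z$ set to zero. By convexity, the solution converges to the unpenalized population fits, which are $\Delta a+x$ on the original scale and $\tilde\pi$. At this solution the gradient of the loss in the $Z$ group is $O_P(1)$, so its norm is below $\lambda W_Z$ with probability tending to one. The solution is then the unique unconstrained minimizer.

The estimator therefore converges to

$$\Delta+E\Big[\Big\{\frac{G}{\tilde\pi}-\frac{1-G}{1-\tilde\pi}\Big\}r\Big]=\Delta+E(Dr)=\Delta+Er^2\ne\Delta.\qquad\square$$

## Appendix B. Proof of Proposition 2

Let $\theta=(\alpha,\gamma)$, with population fit $\theta_P$, and let $\mathbb P_n$ be the empirical measure. For fixed weights, the mean of the summand in (2) at $\alpha$, minus $\Delta$, is by (1)

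$$\sum_{a=0}^1(2a-1)E\big[\{E(\pi_aw_a\mid X)-1\}\{m_a(X)-\mu(a,X;\alpha)\}\big].\tag{B.1}$$

Standard least squares and logistic regression theory gives $\hat\theta-\theta_P=O_P(n^{-1/2})$. This is uniform over $\mathcal P(\delta)$, where the regressors are bounded, the design matrices are uniformly nonsingular, $\theta_P$ is bounded, and $Y^2$ is uniformly integrable.

**The estimator $\hat\Delta_\psi$.** Let $f_\theta$ be its summand. On bounded parameter sets, $f_\theta$ and its first two derivatives are bounded by $C(1+|Y|)$. Under either hypothesis of (a), (B.1) gives $Pf_{\theta_P}=\Delta$. Taylor expansion yields

$$\sqrt n(\hat\Delta_\psi-\Delta)=\sqrt n(\mathbb P_n-P)f_{\theta_P}+(P\dot f_{\theta_P})^T\sqrt n(\hat\theta-\theta_P)+o_P(1),\tag{B.2}$$

uniformly over $\mathcal P(\delta)$. This proves the consistency claims.

At $P^\circ$, both factors in (B.1) vanish, so $P^\circ\dot f_{\theta^\circ}=0$. With the optimal $c_a$, we have $f_{\theta^\circ}=\Delta+(2A-1)h_A\varepsilon$, whose variance is $V_\psi$ by (5).

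**The estimator $\hat\Delta_{\rm ind}$.** The functions $z\mapsto\pi_a(x,z;\gamma)$ form a bounded Lipschitz parametric class. Thus the weights (7) are within $O_P(n^{-1/2})$ of $1/E\pi_a(x,Z;\gamma_P)$, uniformly in $x$. Substituting these limits and $\alpha_P$ changes (2) by $O_P(n^{-1/2})$. Under either hypothesis of (a), (B.1) vanishes at the limits, which proves root-$n$ consistency.

At $P^\circ$ with $Z\perp X$, the limiting weights are $1/\bar\pi_a$. The estimator is linear in $\hat\alpha$ with a coefficient that is $o_P(1)$, so

$$\hat\Delta_{\rm ind}-\Delta=\mathbb P_n\{(2A-1)w_A\varepsilon\}+o_P(n^{-1/2}).$$

Conditional on the covariates and treatments, replacing $w_A$ by $1/\bar\pi_A$ changes this average by a term with mean zero and variance $o_P(n^{-1})$. The central limit theorem completes the proof. $\square$

## Appendix C. Lower bounds

Assume first that $\beta_m+\beta_q<d/2$. Put $J=E^\circ(h_1+h_0)=V_\psi/\sigma^2$. Constants $C$ may change between lines and may depend on the fixed number $t$ below.

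**Step 1 - Construct the distributions.** Choose $\rho>0$ and exponents $e_1,e_2$ with

$$e_1>(1+\rho)\beta_q/d,\qquad e_2>(1+\rho)\beta_m/d,\qquad e_1+e_2=1/2.$$

For $t\in\mathbb R$, set

$$(u_1,u_2)=\begin{cases}(tn^{-e_1},\,n^{-e_2}),&e_1\ge e_2,\\ (n^{-e_1},\,tn^{-e_2}),&e_1<e_2.\end{cases}$$

Thus $u_1u_2=t/\sqrt n$, and $t$ multiplies the amplitude of smaller order.

Partition $[0,1]^d$ into $K\asymp n^{1+\rho}$ equal cubes. In cube $j$, take a smooth function $0\le B_j\le1$ supported in the interior. It can be chosen to equal one outside a fraction $O(1/\log n)$ of the cube, with derivatives of order $l$ bounded by $C_l(K^{1/d}\log n)^l$. For independent random signs $\omega_{aj}$, let

$$\omega_a(x)=\sum_j\omega_{aj}B_j(x),\qquad B(x)=\sum_jB_j(x).$$

Let $k_a=E^\circ(h_a\mid X)$ and $\phi_a=h_a-k_a$. By (3) and (5),

$$E^\circ(\phi_a\mid X)=0,\qquad E^\circ(\phi_a\psi\mid X)=0.\tag{C.1}$$

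Choose a bounded function $s$ with $E^\circ s(\varepsilon)=0$, $E^\circ s(\varepsilon)^2=1$, and $\kappa=E^\circ\{\varepsilon s(\varepsilon)\}>0$. Truncating and standardizing $\varepsilon$ makes $\kappa$ arbitrarily close to $\sigma$. Define

$$\frac{dP_{t,\omega}}{dP^\circ}=\Big[1+u_1\sum_{a=0}^1\omega_a(X)\phi_a(X,Z)\Big]\Big[1+(2A-1)s(\varepsilon)\Big\{\frac{t\,k_A(X)}{\sqrt n}+u_2\omega_A(X)\Big\}\Big].\tag{C.2}$$

Both factors tend uniformly to one. The first changes only the distribution of $Z$ given $X$, and preserves (3) by (C.1). The second changes only the distribution of $Y$ given $(X,Z,A)$, and does not involve $Z$. Hence (1) holds, and the distribution of $X$ and the propensity score are unchanged. Also,

$$m_a-m_a^\circ=(2a-1)\kappa\{tk_a/\sqrt n+u_2\omega_a\}.$$

By (C3), $k_a$ and $q^\circ\phi_a$ have bounded $x$-derivatives of every order. Since $\|\omega_a\|_\beta\le C(K^{1/d}\log n)^\beta$, the Hölder norms of both perturbations tend to zero. Thus, for fixed $t$ and large $n$, every $P_{t,\omega}$ lies in $\mathcal P(\delta;\beta_m,\beta_q)$.

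The target satisfies

$$\sqrt n\{\Delta(P_{t,\omega})-\Delta(P^\circ)\}=t\kappa J+\xi_n(\omega),\tag{C.3}$$

where $\xi_n=\sqrt n\,\kappa u_2E^\circ\{\omega_1(X)+\omega_0(X)\}$. Over the signs, $\xi_n$ has mean zero and variance at most $Cn/K\to0$.

**Step 2 - Cubes with several observations carry negligible information.** Let $Q_t$ be the average of $P_{t,\omega}^{\,n}$ over the signs. Condition on $X_1,\ldots,X_n$, whose distribution does not depend on $(t,\omega)$. Data from different cubes are then independent under $Q_t$.

For a cube containing $N$ observations, let $L_t$ be their density relative to the conditional distribution under $P^\circ$. It is the average over signs of a product of $N$ copies of (C.2), and so expands into at most $9^N$ terms.

Consider a term involving $t$. It contains either a factor $t/\sqrt n$ or the smaller amplitude. In the latter case it must contain at least two amplitude factors to survive the averaging, because a term with a single random sign has mean zero. The smaller amplitude times either amplitude is $O(n^{-1/2})$. Therefore, for large $n$,

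$$|L_t-L_0|\le C^Nn^{-1/2},\qquad L_0\ge2^{-N}.\tag{C.4}$$

The chi-squared divergence between these two distributions is at most $C^N/n$, and so is their squared Hellinger distance.

Let $\tilde Q_t$ agree with $Q_t$ on cubes containing one observation, and with $Q_0$ on the other cubes. The count $N_j$ in cube $j$ is binomial with mean at most $Cn/K$, so

$$E\{C^{N_j}1(N_j\ge2)\}\le\sum_{l\ge2}(C'n/K)^l/l!=O(n^2/K^2).$$

Squared Hellinger distance is subadditive over independent components. Hence

$$H^2(Q_t,\tilde Q_t)\le\frac1n\sum_{j=1}^KE\{C^{N_j}1(N_j\ge2)\}=O(n/K)\to0.\tag{C.5}$$

**Step 3 - Local asymptotic normality.** For a single observation, averaging (C.2) gives $1+tS_n/\sqrt n$, where

$$S_n=(2A-1)s(\varepsilon)\{k_A(X)+B(X)^2\phi_A(X,Z)\}.$$

The variable $S_n$ is uniformly bounded and has conditional mean zero given $X$ under $P^\circ$. Since $P^\circ(B\ne1)\to0$, (5) gives

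$$E^\circ S_n^2\to\sum_aE^\circ(\pi_ah_a^2)=J.$$

The expected fraction of observations that share a cube is $O(n/K)$. Under $Q_0=\tilde Q_0$, the remaining observations are conditionally independent with their $P^\circ$ distributions. Taylor expansion and the conditional central limit theorem give

$$\log\frac{d\tilde Q_t}{d\tilde Q_0}=tU_n-\tfrac12t^2J+o_P(1),\qquad U_n\rightsquigarrow N(0,J).\tag{C.6}$$

**Step 4 - The lower bounds in Theorem 1.** We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under (C.6), it states that for $\ell(x)=\min(x^2,M)$ and any estimators $T_n$,

$$\sup_{F}\ \liminf_n\ \max_{t\in F}E_{\tilde Q_t}\,\ell\big[\sqrt n\{T_n-\Delta(P^\circ)\}-t\kappa J\big]\ge E\,\ell\{N(0,\kappa^2J)\},$$

where $F$ ranges over finite subsets of $\mathbb R$.

The loss is bounded and Lipschitz. By (C.5) we may replace $\tilde Q_t$ by $Q_t$, and by (C.3) we may center at $\Delta(P_{t,\omega})$. The supremum over the model is at least the average over signs. Letting $M\to\infty$ and $\kappa\to\sigma$ gives $R\ge V_\psi$. The bound extends to the larger class $\mathcal P(\delta)$.

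For arbitrary smoothness, use (C.2) with $u_1=u_2=0$ and $k_a=1/\bar\pi_a^\circ$. This is a smooth parametric submodel satisfying (C.3) and (C.6), with $\xi_n=0$ and $J=V_{\rm red}/\sigma^2$. Hence $R\ge V_{\rm red}$ always. Neither construction changes $\gamma$.

**Step 5 - Proof of Theorem 2.** If both smoothness exponents are below $d/4$, we can take $e_1=e_2=1/4$. Every nonconstant term of $L_0$ then contains at least two amplitudes, so $|L_0-1|\le C^Nn^{-1/2}$. Also, $L_0=1$ when $N=1$. The argument for (C.5) gives $H\{Q_0,(P^\circ)^n\}\to0$.

Choose $s$ so that $\kappa^2J>v$. For $t>0$, let

$$\mathcal E_n=\big\{\sqrt n\{T_n-\Delta(P^\circ)\}\ge t\kappa J-M-1\big\}.$$

Then $Q_0(\mathcal E_n)\to\Phi\{-(t\kappa J-M-1-b)/\sqrt v\}$. The Neyman–Pearson lemma, with (C.5) and (C.6), gives

$$\limsup_nQ_t(\mathcal E_n)\le\Phi\Big\{t\sqrt J-\frac{t\kappa J-M-1-b}{\sqrt v}\Big\}.$$

The right side tends to zero as $t\to\infty$, because $\kappa^2J>v$. Outside $\mathcal E_n$, (C.3) gives $\sqrt n\{T_n-\Delta(P_{t,\omega})\}<-M$ whenever $|\xi_n|\le1$. Averaging over the signs and letting $t\to\infty$ proves the theorem. $\square$

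## Appendix D. Upper bounds

**Without smoothness.** As $\delta\to0$, we have $\theta_P\to\theta^\circ$, $P\dot f_{\theta_P}\to0$, and $\operatorname{var}_Pf_{\theta_P}\to V_\psi$, uniformly over $\mathcal P(\delta)$. The loss $\ell$ is bounded and Lipschitz, and $\ell(x)\le x^2$. By (B.2), the local risk of $\hat\Delta_\psi$ is therefore at most $V_\psi$.

**Above the threshold.** Suppose that $\beta_m+\beta_q>d/2$. All orders below are uniform over $\mathcal P(\delta;\beta_m,\beta_q)$. In this class $\bar\pi_a=\int\pi_aq$ has bounded $\beta_q$-Hölder norm, and the conditional variance of $Y$ is bounded.

Split the sample into three folds of equal size, up to rounding. Partition $[0,1]^d$ into $K\asymp n/(\log n)^2$ equal cubes. Within each cube, fit polynomials of degree $\lceil\max(\beta_m,\beta_q)\rceil-1$ by least squares. Use the first fold to estimate $\bar\pi_a$ by $\hat p_a$, and the second to estimate $m_a$ by $\hat m_a$, separately in each arm. On the third fold, average

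$$\hat f=\hat m_1-\hat m_0+(2A-1)\Big\{\frac1{\bar\pi_A^\circ}+\frac{1-\hat p_A/\bar\pi_A^\circ}{\pi_A}\Big\}(Y-\hat m_A).$$

Rotate the folds and average the three results. For now, use the true $\pi_a$.

By Bernstein's inequality and a union bound, with probability tending to one all Gram matrices have eigenvalues of order $(\log n)^2$, in a polynomial basis rescaled to the cube. On this event the fits reproduce polynomials. Their smoothing weights have bounded absolute sum and squared sum $O\{(\log n)^{-2}\}$.

Condition on the covariates in the first fold, and on the covariates and treatments in the second. The biases of $\hat p_a$ and $\hat m_a$ are uniformly $O(K^{-\beta_q/d})$ and $O(K^{-\beta_m/d})$. Their centered parts have pointwise variance $O\{(\log n)^{-2}\}$, and are independent between folds and between cubes.

By (1), integration over a new observation gives

$$P\hat f-\Delta=\sum_{a=0}^1(2a-1)\int\frac{(\hat p_a-\bar\pi_a)(\hat m_a-m_a)}{\bar\pi_a^\circ}\,dP_X .$$

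The conditional mean of this expression is $O(K^{-(\beta_m+\beta_q)/d})=o(n^{-1/2})$. It is a sum of $K$ independent terms, each with variance $O\{K^{-2}(\log n)^{-4}\}$, so its conditional variance is $o(n^{-1})$.

Let $f_P$ be $\hat f$ with the true $\bar\pi_a$ and $m_a$ in place of their estimates. The same bias and variance bounds give $P(\hat f-f_P)^2=o_P(1)$. The estimation error is consequently

$$(\mathbb P_n-P)f_P+o_P(n^{-1/2}).$$

As $\delta\to0$, $\operatorname{var}_Pf_P\to V_{\rm red}$.

Finally, replacing the true $\gamma$ by $\hat\gamma$ changes the estimator by at most $O_P(n^{-1/2})$ times the sample average of $|1-\hat p_A/\bar\pi_A^\circ|\,|Y-\hat m_A|$. That average is $O(\delta)+o_P(1)$, because $|1-\bar\pi_a/\bar\pi_a^\circ|\le C\delta$. Its effect on the truncated risk vanishes as $\delta\to0$. Thus $R\le V_{\rm red}$, which completes the proof of Theorem 1. $\square$
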